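# A Characterization of the Space Complexity of Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must a learner keep so that it can later honor a request to delete any part of its training set? Cherapanamjeri, Garg, Rajaraman, Sekhari and Shetty (2025) asked which combinatorial properties of a hypothesis class govern this quantity. For central memory and arbitrary deletions they proved a lower bound by the eluder dimension, and their general upper bounds were the trivial ones.

We determine this quantity for every finite binary class $\mathcal H$, up to factors polylogarithmic in the sizes of the class, the domain and the dataset. For realizability testing with small error probability, the answer is the *check number* of $\mathcal H$: the least redundancy of a code that detects one flipped bit inside the error set of any hypothesis. This is the length of an optimal, possibly nonlinear, index code. A pairwise variant characterizes approximate empirical risk minimization (ERM) on arbitrary data, and the two numbers are quadratically related.

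It follows that testing and agnostic learning are space-efficient for exactly the same classes. The approximation ratio does not matter either: an improper scheme with any constant ratio yields a proper scheme with ratio $1+\gamma$, at polylogarithmic overhead. We also characterize exact ERM, by the affine dimension of the class, and testing with at most $k$ deletions, up to a polynomial, by a higher-order hollow star number.

## 1 Introduction

Machine unlearning (Cao and Yang, 2015) asks a learner to remove some of its training examples and answer as if it had never seen them. This is always possible if the learner keeps the whole dataset. The question is how much less it can keep.

Ghazi et al. (2023) formalized this question and solved it for several specific classes. Cherapanamjeri et al. (2025), abbreviated CGRSS below, sought a general theory like the one that VC dimension provides for PAC learning. They proposed *realizability testing* as the basic task: after the deletion, decide whether some hypothesis fits all surviving examples. They showed that bounded VC or Littlestone dimension does not imply small memory, and that the eluder dimension is a lower bound on central memory. They also transferred particular lower-bound constructions from testing to ERM. Two questions remained.

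> *Which parameter of a class determines the memory needed for unlearning? Does realizability testing really capture the cost of learning?*

We answer both in the central model.

### 1.1 Our Contributions

Table 1 lists the results. Throughout, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log|\mathcal H|$, $\log|\mathcal X|$ and $\log n$, where $\mathcal X$ is the domain and $n$ is the size of the dataset. These are the factors that Ghazi et al. and CGRSS allow in a *space-efficient* scheme.

| Task | Deletions | Lower bound | Upper bound | Theorem |
|---|---|---|---|---|
| Realizability testing | arbitrary | $\widetilde\Omega(\mathfrak c)$ | $\widetilde O(\mathfrak c)$ | 3.3 |
| Approximate ERM | arbitrary | $\widetilde\Omega(\mathfrak c_\Delta)$, any ratio | $\widetilde O(\mathfrak c_\Delta/\gamma^2)$, ratio $1+\gamma$ | 4.2 |
| Exact ERM | arbitrary | $\widetilde\Omega(\rho)$ | $\widetilde O(\rho)$ | 4.6 |
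| Realizability testing | at most $k$ | $\Omega\big(\mathfrak s_0+\frac{\mathfrak s_k}{k+\mathfrak s_0}\big)$ | $\widetilde O(\mathfrak s_k)$ | 5.2 |

*Table 1. Central memory at constant error probability. Every bound holds for every class. Each lower bound requires $n$ to exceed a threshold given in its theorem.*

**Unlearning Is Index Coding.** Color the sets of labeled examples so that two sets get different colors whenever they differ in exactly one of the errors of some hypothesis. The check number $\mathfrak c(\mathcal H)$ is the logarithm of the number of colors needed.

**Informal Theorem 1** (Theorems 3.3 and 3.4). *The space complexity of unlearning for realizability testing is $\widetilde\Theta(\mathfrak c(\mathcal H))$.*

**Testing Captures Agnostic Learning.** A second coloring number $\mathfrak c_\Delta$, defined by pairs of hypotheses, governs learning on datasets that need not be realizable.

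**Informal Theorem 2** (Theorems 4.2 and 4.3). *For every constant $K>1$, the space complexity of unlearning for $K$-approximate ERM, proper or improper, is $\widetilde\Theta(\mathfrak c_\Delta(\mathcal H))$. Moreover, $\mathfrak c_\Delta\le\mathfrak c=O(\mathfrak c_\Delta^2)$.*

The slack $K>1$ is necessary. For parities on $d$ bits, ratio $1+\gamma$ costs $\mathrm{poly}(d,\log n)/\gamma^2$ bits, while exact ERM can require $\Omega(2^d/d)$ bits.

**Bounded Deletions.** For requests of size at most $k$, CGRSS gave an upper bound that is exponential in $k$, with the hollow star number as its base. We extend that number to a sequence $\mathfrak s_0,\mathfrak s_1,\dots$ that also gives lower bounds.

**Informal Theorem 3** (Theorem 5.2). *The space complexity of testing with $k$ deletions is polynomially equivalent to $\mathfrak s_k(\mathcal H)$, up to factors of $k$ and $\log|\mathcal X|$. For bounded hollow star number it is polynomial in $k$.*

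**Scope.** The results concern memory, not running time. The schemes in the first two rows of Table 1 have error $\delta>0$, with logarithmic dependence on $1/\delta$. We do not characterize those two tasks at $\delta=0$, and we do not treat the ticketed model.

### 1.2 Technical Overview

**From schemes to codes.** A dataset admits exponentially many deletion requests, so a randomized scheme cannot be derandomized cheaply. We keep only the requests that delete all errors of one hypothesis, or all but one. Each dataset has few of these, and a logarithmic number of independent memory states answers all of them. That list of states is a valid color.

**From codes to schemes.** A coloring promises to detect one surviving error, whereas a request may leave any number. We hash each multiplicity to a random bit before applying the coloring. If any error survives, one of the unlearner's bits is a fair coin independent of everything else, and the code rejects at least one of its two values. No linearity is needed.

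**Learning without knowing the loss.** The code extracted from an ERM scheme is weaker. It is sensitive to examples on which two hypotheses disagree, but their common errors can affect it arbitrarily. It therefore gives no direct estimate of any loss, or even of the scale of the optimum.

We show that it still supports comparisons. On a subsample, the unlearner guesses the surviving errors of a pair of hypotheses and uses the code to verify the guess where they disagree. A minimax rule turns these comparisons into a nearly optimal hypothesis. The arbitrary behavior of the code could make the output depend on the deleted examples. Shift invariance of the random hash rules this out.

## 2 The Learning-Unlearning Model

**Basic Notation.** Logarithms are in base 2. Let $\mathcal X$ be finite, let $\mathcal Z=\mathcal X\times\{0,1\}$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with $|\mathcal H|\ge2$. A dataset is a multiset of examples, written as a vector $a\in\mathbb N^{\mathcal Z}$ of size $|a|=\sum_z a_z$. The size bound $n$ is at least 2. For $A\subseteq\mathcal Z$, the dataset $\mathbf 1_A$ has one copy of each element of $A$.

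The error set and the loss of a predictor $h$ are
$$E_h=\{(x,y):y\ne h(x)\},\qquad L_h(a)=\sum_{z\in E_h}a_z .$$

A *task* specifies the valid answers for each dataset $a$.

- In *realizability testing*, the valid answer is Yes if $L_h(a)=0$ for some $h\in\mathcal H$, and No otherwise.
- In *$K$-approximate ERM*, a valid answer is any $h\in\mathcal H$ with $L_h(a)\le K\min_{g\in\mathcal H}L_g(a)$. The *improper* version allows any $h:\mathcal X\to\{0,1\}$. *Exact ERM* is the proper version with $K=1$.

**Definition 2.1** (LU scheme; CGRSS, Definition 2.3). An $(\varepsilon,\delta)$-learning-unlearning (LU) scheme is a pair of randomized algorithms. $\mathsf{Learn}(a)$ returns a valid answer, whose law is denoted $\mathbf P_a$, and a string $\mathsf{aux}(a)$. For every request $b\le a$ and every set $W$ of answers,
$$\Pr[\mathsf{Unlearn}(b,\mathsf{aux}(a))\in W]\le e^{\varepsilon}\,\mathbf P_{a-b}(W)+\delta .$$
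The scheme *uses $s$ bits at size $n$* if $\mathsf{aux}(a)$ has length at most $s$ whenever $|a|\le n$.

As in CGRSS, a request lists the deleted examples and not their positions. Any randomness shared by the two algorithms must be stored in $\mathsf{aux}$.

The definition implies that $\mathsf{Unlearn}$ gives an invalid answer with probability at most $\delta$. Our lower bounds use only this fact. **They hold for every $\varepsilon$ and every $\delta\le1/3$.**

**Two known parameters.** The *eluder dimension* $\mathfrak e$ (Russo and Van Roy, 2013) is the greatest length of a sequence of examples $z_i=(x_i,y_i)$ such that, for each $i$, two hypotheses are correct on $z_1,\dots,z_{i-1}$ and disagree at $x_i$. Repeatedly labeling a point of disagreement by majority vote of the consistent hypotheses shows that $\log|\mathcal H|\le\mathfrak e$.

An *identification set* is a subset of $\mathcal X$ on which all hypotheses have different restrictions. Its least size $\mathfrak m$ is at most $\min\{|\mathcal X|,|\mathcal H|-1\}$.

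## 3 How Much Memory Does Realizability Testing Need?

Let $V\subseteq U\subseteq\mathcal Z$. A coloring $\chi$ of the subsets of $\mathcal Z$ *checks* $(U,V)$ if
$$(A\triangle A')\cap U=\{z\}\ \text{ for some } z\in V\quad\Longrightarrow\quad\chi(A)\ne\chi(A').$$

**Definition 3.1** (Check number). The check number $\mathfrak c(\mathcal H)$ is the logarithm of the least number of colors in a coloring that checks $(E_h,E_h)$ for every $h\in\mathcal H$.

Such a coloring is an index code (Birk and Kol, 1998; Bar-Yossef et al., 2006). The sender holds one bit for each example. For each $h$ and each $z\in E_h$, a receiver knows the bits in $E_h\setminus\{z\}$ and must decode bit $z$. The next proposition restates two standard facts about index codes.

**Proposition 3.2.**

1. *Let $\mathcal C\subseteq\{0,1\}^{\mathcal Z}$ be a largest code in which no two words differ in exactly one coordinate of any $E_h$. Let $R=|\mathcal Z|-\log|\mathcal C|$ be its redundancy. Then $R\le\mathfrak c\le R+\log|\mathcal Z|+1$.*
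2. *Suppose a matrix $M\in\mathbb F_q^{\mathcal H\times\mathcal Z}$ of rank $r$ has $M_{h,z}\neq0$ exactly when $z\in E_h$. Then $\mathfrak c\le r\log q$.*

For example, if $\mathcal H$ lies in an $\mathbb F_2$-vector space of dimension $D$, then $M_{h,(x,y)}=h(x)+y$ gives $\mathfrak c\le D+1$. This covers parities and low-degree polynomials.

**Theorem 3.3** (Characterization of testing). *For every class $\mathcal H$:*

1. *For every $\delta\in(0,1/2)$, realizability testing has a $(0,\delta)$-LU scheme that, at every size $n$, uses*
$$O\big(\mathfrak c\log(|\mathcal H|/\delta)+\log(n|\mathcal Z|)\big)\ \text{bits}.$$
2. *At size $n\ge4|\mathcal X|$, every LU scheme for realizability testing uses $\Omega\big(\mathfrak c/\log(|\mathcal H||\mathcal Z|)\big)$ bits.*

The scheme in part 1 recovers the entire version space of the surviving data. Since $\log|\mathcal H|\le\mathfrak e\le\mathfrak c$ by Theorem 4.3, the two bounds are polynomially related even when $\log|\mathcal H|$ is large, once the eluder lower bound of CGRSS is taken into account.

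Open Problem 1 of CGRSS asks whether $\mathrm{poly}(\mathfrak e,\log|\mathcal X|,\log n)$ bits always suffice. For $\delta>0$, Theorem 3.3 makes this equivalent to the inequality $\mathfrak c\le\mathrm{poly}(\mathfrak e,\log|\mathcal X|)$. We do not study that inequality here.

### 3.1 Datasets Much Smaller Than the Domain

Define $\mathfrak c_n\le\mathfrak c$ as in Definition 3.1, but color only the sets of size at most $n$. The characterization then extends to every size above $4\mathfrak m$.

**Theorem 3.4.** *For every $\delta\in(0,1/2)$, realizability testing has a $(0,\delta)$-LU scheme that at size $n$ uses*
$$O\big(\mathfrak c_n\log n\,\log(|\mathcal H|/\delta)+\log|\mathcal Z|\big)\ \text{bits}.$$
*Conversely, if a scheme uses $s$ bits at size $n\ge4\mathfrak m$, then $\mathfrak c_n=O\big(s\log(n|\mathcal H|)+\log|\mathcal Z|\big)$.*

## 4 Is Agnostic Learning Harder to Unlearn Than Testing?

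Neither task obviously reduces to the other. A tester may answer No on every noisy dataset, while a learner must still find a nearly best hypothesis. Conversely, a learner never has to say whether its hypothesis makes an error. It only has to choose between hypotheses, which suggests the following variant.

**Definition 4.1** (Pairwise check number). The number $\mathfrak c_\Delta(\mathcal H)$ is the logarithm of the least number of colors in a coloring that checks $(E_h\cup E_g,\ E_h\triangle E_g)$ for all $h,g\in\mathcal H$.

**Theorem 4.2** (Characterization of approximate ERM). *For every class $\mathcal H$:*

1. *For all $\gamma\in(0,1]$ and $\delta\in(0,1/2)$, proper $(1+\gamma)$-approximate ERM has a $(0,\delta)$-LU scheme that, at every size $n$, uses*
$$O\big(\mathfrak c_\Delta\,\gamma^{-2}\log(|\mathcal H|/\delta)\,\log|\mathcal Z|\,\log^2n\big)\ \text{bits}.$$
2. *Let $K\ge1$ be an integer. At size $n\ge2(K+2)|\mathcal X|$, every LU scheme for $K$-approximate ERM, even an improper one, uses $\Omega\big(\mathfrak c_\Delta/\log(|\mathcal H||\mathcal Z|)\big)$ bits.*

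**Theorem 4.3.** *Every class satisfies $\ \mathfrak e\le\mathfrak c_\Delta\le\mathfrak c\le(\mathfrak e+1)\,\mathfrak c_\Delta+1$.*

Call a scheme *space-efficient* if it uses $\mathrm{poly}(\log n,\log|\mathcal H|,\log|\mathcal X|)$ bits at every size $n$. Theorems 3.3, 4.2 and 4.3 together give the following.

**Corollary 4.4.** *Fix $\delta\in(0,1/3]$. For any family of classes, the following are equivalent.*

1. *Realizability testing has a space-efficient scheme.*
2. *For some constant $K$, improper $K$-approximate ERM has a space-efficient scheme.*
3. *For every constant $\gamma>0$, proper $(1+\gamma)$-approximate ERM has a space-efficient scheme with $\varepsilon=0$.*
4. *$\mathfrak c(\mathcal H)\le\mathrm{poly}(\log|\mathcal H|,\log|\mathcal X|)$.*

The lower bound in Theorem 4.2 uses only the accuracy of the output. So if an accurate hypothesis can be produced at all after a deletion, making it indistinguishable from retraining costs only polylogarithmic factors.

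**Remark 4.5.** Part 1 of Theorem 4.2 also holds with $\mathfrak c_n\log(n|\mathcal H|/(\gamma\delta))$ in place of $\mathfrak c_\Delta$ (Appendix D.2). By Theorem 3.4, an $s$-bit tester at any size $n\ge4\mathfrak m$ gives an $\widetilde O(s/\gamma^2)$-bit agnostic learner at the same size.

### 4.1 Exact ERM Is Governed by the Affine Dimension

Let $\rho(\mathcal H)$ be the dimension of the affine hull of $\mathcal H$ in $\mathbb R^{\mathcal X}$.

**Theorem 4.6.** *Exact ERM has a $(0,0)$-LU scheme using $(\rho+1)\lceil\log(n+1)\rceil$ bits. At size $n\ge6(\rho+1)\mathfrak m$, every LU scheme for exact ERM uses $\Omega(\rho/\log|\mathcal H|)$ bits.*

Parities on $\{0,1\}^d$ have $\mathfrak c\le d+1$ and $\mathfrak m=d$. They have $\rho=2^d-1$, because distinct characters are linearly independent. At size $6d\,2^d$, exact ERM therefore needs $\Omega(2^d/d)$ bits, while ratio $1+\gamma$ needs only $\mathrm{poly}(d)/\gamma^2$ bits.

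## 5 Unlearning a Bounded Number of Examples

We return to realizability testing, now with requests of size at most $k$. Following CGRSS, a *critical set* of $a$ is a minimal $q\le a$ such that $a-q$ is realizable.

**Definition 5.1** (Hollow star number of order $k$). A dataset is a *$k$-hollow star* if each of its examples belongs to a critical set of size at most $k+1$. Let $\mathfrak s_k(\mathcal H)$ be the largest size of a $k$-hollow star.

The nonempty $0$-hollow stars are the minimal unrealizable datasets. Hence $\mathfrak s_0$ is the usual hollow star number (Bousquet et al., 2020).

**Theorem 5.2.** *Let $k\ge1$, and consider realizability testing with requests of size at most $k$.*

1. *There is a $(0,0)$-LU scheme using $\mathfrak s_k\lceil\log|\mathcal Z|\rceil$ bits at every size.*
2. *At size $n\ge\mathfrak s_k$, every LU scheme uses $s=\Omega\big(\mathfrak s_0+\mathfrak s_k/(k+\mathfrak s_0)\big)$ bits. In particular, $\mathfrak s_k=O(s(s+k))$.*
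3. *$\mathfrak s_k\le2(k+\mathfrak s_0)\binom{k+\mathfrak s_0-1}{k}$.*

For fixed $\mathfrak s_0$, this gives $O(k^{\mathfrak s_0}\log|\mathcal Z|)$ bits. The bound in Theorem 5.4 of CGRSS is $O(\mathfrak s_0^{\,k}\,k\log|\mathcal Z|)$.

## Conclusion

In the central model, the memory needed for one arbitrary deletion request is the length of an index code attached to the class. Up to a square and logarithmic factors, the same length governs realizability testing and approximate agnostic learning. Upper and lower bounds for either task therefore transfer to the other, for every class.

**Open Problem 1.** Is $\mathfrak c=\widetilde O(\mathfrak c_\Delta)$ for every binary class?

**Open Problem 2.** Does the lower bound of Theorem 3.4 hold without the condition $n\ge4\mathfrak m$?

## Appendix A. Discussion of Related Works

**Memory for unlearning.** The closest work is CGRSS. We use their model and two of their devices: inserting both labels of a point, and singling out a hypothesis through an identification set. They used the second to derive version-space compression from exact schemes.

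Sekhari et al. (2021) study memory for convex losses. Radić et al. (2026) prove memorization lower bounds that depend on a given learning algorithm, whereas we optimize over all algorithms for a task. The upper bound in Theorem 4.6 is an instance of the summation method of Cao and Yang (2015).

**Index coding.** The description of index codes as colorings, the rank bound, and the relation to largest color classes come from Bar-Yossef et al. (2006) and Alon et al. (2008). Lubetzky and Stav (2009) showed that linear codes over a fixed field can be far from optimal, so it matters that our reductions accept arbitrary codes. The entropy bounds of Blasiak et al. (2010) apply to $\mathfrak c$ and $\mathfrak c_\Delta$, and hence to unlearning.

**Sketching and communication.** Subsampling at geometric rates is standard (Flajolet and Martin, 1985; Valiant and Vazirani, 1986). Ahn et al. (2012) combine it with linear sketches to pass from graph connectivity to approximate cuts. Theorem 4.2 takes a similar step for every class, with no linear structure. Lemma B.1 adapts the argument of Babai and Kimmel (1997), and Lemma B.2 is the argument of Newman (1991).

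**Other connections.** Hopkins et al. (2022) give a general reduction from agnostic to realizable learning for sample complexity. Corollary 4.4 has a similar message for memory under deletions, by a different method. Part 3 of Theorem 5.2 uses the set-pair method for critical hypergraphs (Bollobás, 1965; Tuza, 1985).

## Appendix B. Three Tools

A *probe* is a pair $(b,f)$, where $b$ is a request and $f$ maps answers to $\{0,1\}$. It has *value $y$ on $a$* if $b\le a$ and $f$ equals $y$ on every valid answer for $a-b$.

**Lemma B.1** (From schemes to colorings). *Let a scheme with $\delta\le1/3$ use $s$ bits at size $n$. Consider a collection of datasets of size at most $n$, each with a list of at most $Q$ probes that have values on it. Then the collection can be colored with $2^{O(s\log 2Q)}$ colors so that two datasets get different colors whenever their lists share a probe that has different values on them.*

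*Proof.* Let $p(\sigma,\pi)$ be the probability that $f(\mathsf{Unlearn}(b,\sigma))=1$, where $\pi=(b,f)$. For each dataset $a$, draw $t=\lceil18\ln 2Q\rceil$ independent copies $\sigma_1,\dots,\sigma_t$ of $\mathsf{aux}(a)$.

If $\pi$ has value $y$ on $a$, then $p(\sigma_i,\pi)$ has mean within $1/3$ of $y$. By Hoeffding's inequality,
$$\Big|\frac1t\sum_i p(\sigma_i,\pi)-y\Big|<\frac12$$
except with probability $e^{-t/18}\le1/(2Q)$. So some tuple satisfies this inequality for the whole list of $a$. Take that tuple as the color of $a$.

No tuple satisfies the inequality for both values of one probe. There are at most $4^s$ strings of length at most $s$, and hence at most $4^{st}$ colors. ∎

**Lemma B.2** (Storing the seed). *Suppose the learner and the unlearner share a random string for free, and the answers lie in a set $\mathcal W$. The sharing can be removed at a cost of $O(\log(n|\mathcal Z||\mathcal W|/\delta))$ bits. For every $b\le a$, the law of the unlearner's answer changes by at most $\delta$ in total variation.*

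*Proof.* There are at most $(2|\mathcal Z|+1)^n$ pairs $b\le a$ with $|a|\le n$. Draw
$$T=O\big(|\mathcal W|^2\delta^{-2}(n\log|\mathcal Z|+\log|\mathcal W|)\big)$$
random strings. By Hoeffding's inequality and a union bound, some such list estimates the probability of every answer, on every pair, within $\delta/|\mathcal W|$.

Fix one such list for each $n$. The learner stores $n=\max\{|a|,2\}$ and a uniformly random index into the corresponding list. ∎

Now fix a coloring $\chi$ of the subsets of $\mathcal Z$. Let $\varphi_z(i)$, for $z\in\mathcal Z$ and $i\ge0$, be independent uniform shared bits. For $v\in\mathbb N^{\mathcal Z}$ put
$$\varphi(v)=\{z:\varphi_z(v_z)=1\}.$$
The *fingerprint* of $a$ is $\chi(\varphi(a))$. A vector $v$ *passes on $U$* if some set $A$ of that color has $A\cap U=\varphi(v)\cap U$. This can be decided from $v$, $U$, $\varphi$ and the fingerprint.

**Lemma B.3** (From one flipped bit to any difference). *If $v=a$ on $U$, then $v$ passes on $U$. If $\chi$ checks $(U,V)$ and $v_z\ne a_z$ for some $z\in V$, then $v$ passes on $U$ with probability at most $1/2$.*

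*Proof.* In the first case take $A=\varphi(a)$.

In the second case, fix all shared bits except $\varphi_z(v_z)$. This fixes $\varphi(a)$, because $v_z\neq a_z$. If $v$ passed for both values of the remaining bit, the two witnesses would have the same color and would differ on $U$ exactly at $z$. This is impossible, since $\chi$ checks $(U,V)$. ∎

## Appendix C. Missing Details from Section 3

### C.1 Proof of Proposition 3.2

For part 1, every color class is a code of the stated kind, so $\mathfrak c\ge R$. Conversely, every translate of $\mathcal C$ in $\mathbb F_2^{\mathcal Z}$ is such a code. A list of $\lceil|\mathcal Z|2^R\rceil$ random translates misses a given word with probability at most $e^{-|\mathcal Z|}$. So some list covers all $2^{|\mathcal Z|}$ words. Color each word by the first translate that contains it.

For part 2, color $A$ by $M\mathbf 1_A$, which takes at most $q^r$ values. If $(A\triangle A')\cap E_h=\{z\}$, the two colors differ by $\pm M_{h,z}\ne0$ in coordinate $h$. ∎

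### C.2 Proof of Theorem 3.3

*Upper bound.* Take an optimal coloring and store $\lceil\log(2|\mathcal H|/\delta)\rceil$ independent fingerprints of $a$. On request $b$, accept each $h$ for which $b$ passes on $E_h$ against all of them. Answer Yes if some $h$ is accepted.

We have $L_h(a-b)=0$ exactly when $a=b$ on $E_h$. By Lemma B.3, every such $h$ is accepted, and the probability that any other hypothesis is accepted is at most $\delta/2$. Apply Lemma B.2 with error $\delta/2$. The stated space bound follows because $\mathfrak c\ge1$.

*Lower bound.* We prove the following more general claim.

**Claim C.1.** *If a tester uses $s$ bits at size $N+2\mathfrak m$, then $\mathfrak c_N=O\big(s\log((N+1)|\mathcal H|)\big)$.*

*Datasets.* Let $W$ be an identification set of size $\mathfrak m$, and put $\overline W=W\times\{0,1\}$. To each $A\subseteq\mathcal Z$ with $|A|\le N$, assign the dataset $\mathbf 1_A+\mathbf 1_{\overline W}$.

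*Unlearning queries.* For each $h$, and each $B\subseteq A\cap E_h$ that omits at most one element of $A\cap E_h$, list the request $\mathbf 1_B+\mathbf 1_{\overline W\cap E_h}$. Let $f$ indicate the answer Yes. The list has at most $(N+1)|\mathcal H|$ probes.

*Analysis.* The surviving data consist of $A\setminus B$ together with the points of $W$ labeled by $h$. Only $h$ can fit the latter. So the probe has value 1 exactly when $B=A\cap E_h$.

Suppose $(A\triangle A')\cap E_h=\{z\}$, say with $z\in A$. The probe given by $h$ and $B=A'\cap E_h$ lies in both lists. It has value 0 for $A$ and value 1 for $A'$. Lemma B.1 now proves the claim.

For the theorem, take $N=|\mathcal Z|$. Then $\mathfrak c_N=\mathfrak c$ and $N+2\mathfrak m\le4|\mathcal X|$. ∎

### C.3 Proof of Theorem 3.4

*Lower bound.* Fix an order on $\mathcal Z$. Every set of size at most $n$ can be cut, at one of $|\mathcal Z|+1$ positions, into two parts of size at most $\lceil n/2\rceil$. Color the set by the position of the cut and the colors of its two parts.

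If two sets have the same cut and differ in exactly one element of $E_h$, the same is true of one pair of corresponding parts. Hence
$$\mathfrak c_n\le2\,\mathfrak c_{\lceil n/2\rceil}+\log(|\mathcal Z|+1).$$
For $n\ge4\mathfrak m$ we have $\lceil n/2\rceil+2\mathfrak m\le n$, so Claim C.1 applies with $N=\lceil n/2\rceil$.

*Upper bound.* We need a fingerprint that colors only small sets. Let $\chi$ attain $\mathfrak c_n$, and fix $N\ge n$.

For each $\ell=1,\dots,\lceil\log N\rceil+2$, mark each pair $(z,i)$ with $i\ge1$ independently with probability $2^{-\ell}$. Let $\varphi^\ell(v)$ be the set of $z$ for which an odd number of the pairs $(z,1),\dots,(z,v_z)$ are marked. Then $|\varphi^\ell(a)|\le n$.

The *sparse fingerprint* of $a$ is the list of colors $\chi(\varphi^\ell(a))$. A vector $v$ with $|v|\le N$ passes on $E_h$ if, for every $\ell$, some set of size at most $n$ has the $\ell$-th stored color and agrees with $\varphi^\ell(v)$ on $E_h$.

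If $v=a$ on $E_h$, then $v$ passes. Otherwise let
$$m=\sum_{z\in E_h}|a_z-v_z|\in[1,2N],$$
and consider $\ell=\lceil\log 2m\rceil$ and $p=2^{-\ell}$. Then $mp\in(1/4,1/2]$. There are $m$ pairs $(z,i)$ with $z\in E_h$ that are counted by exactly one of $a$ and $v$. With probability at least $mp(1-mp)\ge1/8$, exactly one of them is marked. In that case any witness would differ from $\varphi^\ell(a)$ in exactly one element of $E_h$, so $v$ fails.

Six independent repetitions reduce the probability of a false pass below $1/2$, using $O(\mathfrak c_n\log N)$ bits. Use this fingerprint, with $N=n$, in the scheme of Section C.2. ∎

## Appendix D. Missing Details from Section 4

### D.1 Proof of Theorem 4.2, Lower Bound

*Datasets.* To each $A\subseteq\mathcal Z$, assign the dataset $(K+1)\mathbf 1_A+\mathbf 1_{\mathcal Z}$. Its size is at most $2(K+2)|\mathcal X|$.

*Unlearning queries.* Take $h,g\in\mathcal H$ and $z\in E_h\setminus E_g$. Let $\bar z$ be $z$ with its label flipped, and let
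$$B=\big(A\cap(E_h\cup E_g)\big)\setminus\{z\}.$$
List the request $(K+1)\mathbf 1_B+\mathbf 1_{\mathcal Z\setminus\{\bar z\}}$, and let $f$ indicate that the returned predictor is correct on $z$. The list has at most $|\mathcal H|^2|\mathcal Z|$ probes.

*Analysis.* The surviving dataset is $(K+1)\mathbf 1_{A\setminus B}+\mathbf 1_{\{\bar z\}}$. Both $h$ and $g$ are correct on every element of $A\setminus B$ other than $z$.

- If $z\notin A$, then $h$ has loss 0. Every valid answer is correct on $\bar z$, and so errs on $z$.
- If $z\in A$, then $g$ has loss 1. Every valid answer has loss at most $K$, and so is correct on the $K+1$ copies of $z$.

Thus the value of the probe tells whether $z\in A$.

Suppose $(A\triangle A')\cap(E_h\cup E_g)=\{z\}$ with $z\in E_h\triangle E_g$. Exchanging $h$ and $g$ if necessary, assume $z\in E_h\setminus E_g$. The sets $A$ and $A'$ give the same $B$, so their lists share a probe with different values. Lemma B.1 gives $\mathfrak c_\Delta=O(s\log(|\mathcal H||\mathcal Z|))$. ∎

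### D.2 Proof of Theorem 4.2, Upper Bound

Let $\chi$ attain $\mathfrak c_\Delta$. For a large absolute constant $C$, set
$$\eta=\gamma/8,\qquad \kappa=\lceil C\eta^{-2}\ln(|\mathcal H|/\delta)\rceil,\qquad t_j=j+\Big\lceil\log\frac{12|\mathcal H|^2(|\mathcal Z|+1)^\kappa}{\delta}\Big\rceil .$$
Write $r=a-b$. We first describe an ideal procedure with shared randomness and infinitely many levels. None of its parameters depends on $n$.

*The ideal procedure.* At each level $j\ge0$, mark each pair $(z,i)$ with $i\ge1$ independently with probability $2^{-j}$. Let $a^j_z$ count the marks among $(z,1),\dots,(z,a_z)$, and define $b^j$ in the same way. Then $r^j=a^j-b^j$ is distributed as a subsample of $r$ at rate $2^{-j}$. The learner stores $t_j$ independent fingerprints of $a^j$.

A *guess* is a vector $q\in\mathbb N^{\mathcal Z}$ with $|q|\le\kappa$. It is *accepted for $(h,g)$ at level $j$* if $b^j+q$ passes on $E_h\cup E_g$ against all fingerprints of that level.

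For $h\ne g$, let $j$ be the first level with an accepted guess, and let $q$ be the lexicographically first guess accepted there. Such a level exists almost surely, because $r^j=0$ for some $j$. Put
$$D(h,g)=2^j\big(L_h(q)-L_g(q)\big),\qquad D(h,h)=0 .$$
Output the lexicographically first $h$ that minimizes $\max_gD(h,g)$.

*Step 1: the law of the output depends only on $r$.* Condition on the marks. For a fingerprint at level $j$, define $\psi_z(i)=\varphi_z(b^j_z+i)$. These bits are again independent and uniform, and
$$\varphi(a^j)=\psi(r^j),\qquad \varphi(b^j+q)=\psi(q).$$
So the output is a fixed function of the subsamples $r^j$ and the bits $\psi$. Their joint law depends only on $r$. Call the law of the output $\mathbf Q_r$.

*Step 2: accepted guesses are correct where the hypotheses disagree.* By Lemma B.3, a guess that differs from $r^j$ on $E_h\triangle E_g$ is accepted for $(h,g)$ with probability at most $2^{-t_j}$. There are at most $(|\mathcal Z|+1)^\kappa$ guesses. A union bound over pairs, guesses and levels shows that, except with probability $\delta/6$, no such guess is accepted.

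The difference $L_h-L_g$ depends only on the coordinates in $E_h\triangle E_g$. So in that case every accepted guess satisfies
$$L_h(q)-L_g(q)=L_h(r^j)-L_g(r^j).$$

*Step 3: the comparisons are accurate.* Fix $h\ne g$. Let $M=L_h(r)+L_g(r)$ and $\mu_j=2^{-j}M$. Let $j^*$ be the least $j\ge0$ with $\mu_j\le\kappa/2$.

For $1\le j\le j^*$ we have $\mu_j>2^{j^*-j}\kappa/4$. Each of $L_h(r^j)$ and $L_g(r^j)$ is binomial with mean at most $\mu_j$. By Bernstein's inequality, it deviates from its mean by more than $\eta\mu_j/2$ with probability at most $2e^{-\eta^2\mu_j/12}$. Level 0 has no deviation. The probability of any such deviation, over all pairs and all $j\le j^*$, is at most
$$4|\mathcal H|^2\sum_{i\ge0}e^{-2^i\eta^2\kappa/48}\le\delta/6 .$$

Assume that none occurs and that the conclusion of Step 2 holds. The restriction of $r^{j^*}$ to $E_h\cup E_g$ has size at most $(1+\eta)\mu_{j^*}\le\kappa$, so it is an accepted guess. Hence the level used for $(h,g)$ is at most $j^*$. The deviation bounds hold at that level, whichever it is, and give
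$$\big|D(h,g)-(L_h(r)-L_g(r))\big|\le\eta\,\big(L_h(r)+L_g(r)\big).\tag{1}$$

*Step 4: the output is valid.* Let $h^*$ have the least loss $L^*$ on $r$. By (1), every $g$ satisfies
$$D(h^*,g)\le(1+\eta)L^*-(1-\eta)L_g(r)\le2\eta L^* .$$
The output $h$ therefore has $D(h,h^*)\le2\eta L^*$. Applying (1) again gives $(1-\eta)L_h(r)\le(1+3\eta)L^*$, so $L_h(r)\le(1+\gamma)L^*$.

*Step 5: the actual scheme.* On input $a$, $\mathsf{Learn}$ samples a hypothesis from $\mathbf Q_a$ and replaces it by an exact ERM if it is invalid. By Steps 2–4, the laws $\mathbf P_r$ and $\mathbf Q_r$ are within $\delta/3$ in total variation for every $r$.

The learner stores only the levels $j\le J=\lceil\log n\rceil$. The unlearner runs the ideal procedure on these levels, and returns a fixed hypothesis if some pair has no accepted guess. Since $M\le2n$ and $\kappa\ge4$, we have $j^*\le J$. So the output equals the ideal output except with probability $\delta/3$.

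Finally, apply Lemma B.2 with error $\delta/3$. The unlearner's answer is then within $\delta$ of $\mathbf P_r$ in total variation, which is the $(0,\delta)$ guarantee. The memory is $(J+1)\,t_J\lceil\mathfrak c_\Delta\rceil$ bits plus the seed, which is within the stated bound. ∎

*Proof of Remark 4.5.* Replace each fingerprint by the sixfold sparse fingerprint of Section C.3, with $N=n+\kappa$. Accept a guess if it passes on both $E_h$ and $E_g$.

Now define the ideal procedure to accept $q$ exactly when $q=r^j$ on $E_h\cup E_g$. Its law depends only on $r$, and Steps 3 and 4 apply to it. By the union bound of Step 2, the fingerprints make the same decisions at all levels $j\le J$, except with probability $\delta/6$. Step 5 is unchanged. ∎

### D.3 Proof of Theorem 4.3

*First inequality.* Let $z_1,\dots,z_{\mathfrak e}$ be a longest eluder sequence, with witnesses $h_i,g_i$ at step $i$. Take two different subsets of it, and let $i$ be the last index at which they differ. Their symmetric difference meets $E_{h_i}\cup E_{g_i}$ exactly in $z_i$, and $z_i\in E_{h_i}\triangle E_{g_i}$. So all $2^{\mathfrak e}$ subsets need different colors.

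*Second inequality.* A coloring that checks $(E_h,E_h)$ and $(E_g,E_g)$ also checks $(E_h\cup E_g,E_h\triangle E_g)$.

*Third inequality.* We cover the examples using few hypotheses. Choose any $g_0\in\mathcal H$. Suppose $g_0,\dots,g_{i-1}$ all agree at some point $x_i$ where another hypothesis differs from them. Let $g_i$ be that hypothesis. Continue until this is impossible, obtaining $g_0,\dots,g_t$.

Label $x_t,x_{t-1},\dots,x_1$, in this order, by $g_0$. This is an eluder sequence, because $g_0$ and $g_i$ agree on $x_t,\dots,x_{i+1}$ and disagree at $x_i$. So $t\le\mathfrak e$. By the stopping rule, the set $F=\bigcap_iE_{g_i}$ is contained in every $E_h$.

Let $\chi$ attain $\mathfrak c_\Delta$, and color $A$ by
$$\big(\chi(A\setminus E_{g_0}),\ \dots,\ \chi(A\setminus E_{g_t}),\ |A\cap F|\bmod2\big).$$
Suppose $(A\triangle A')\cap E_h=\{z\}$. If $z\in F$, the last entries differ. Otherwise $z\notin E_{g_i}$ for some $i$. Then $A\setminus E_{g_i}$ and $A'\setminus E_{g_i}$ differ on $E_h\cup E_{g_i}$ exactly at $z$, and $z\in E_h\triangle E_{g_i}$. So the entries for $g_i$ differ. ∎

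### D.4 Proof of Theorem 4.6

*Upper bound.* The loss $L_h(a)$ is an affine function of $h\in\mathbb R^{\mathcal X}$. Store the losses of $\rho+1$ hypotheses that affinely span $\mathcal H$. These determine every $L_h(a)$, and hence every $L_h(a-b)$. Both algorithms return the lexicographically first minimizer.

*Datasets.* Fix $g\in\mathcal H$. Choose $X_0\subseteq\mathcal X$ indexing $\rho$ linearly independent columns of the matrix $(h(x)-g(x))_{h,x}$. For $A\subseteq X_0$, let $\lambda_h(A)=\sum_{x\in A}h(x)$. The numbers $\lambda_h(A)-\lambda_g(A)$, for $h\in\mathcal H$, determine $A$.

With $\overline W$ as in Claim C.1, assign to $A$ the dataset
$$2\cdot\mathbf 1_{A\times\{0\}}+2(\rho+1)\mathbf 1_{\overline W}.$$
Its size is at most $6(\rho+1)\mathfrak m$.

*Unlearning queries.* For $w\in\{0,\dots,\rho+1\}^{\overline W}$ put
$$V_A(w)=\min_h\big(\lambda_h(A)+L_h(w)\big).$$
Take $z\in\overline W$ with $w_z\le\rho$. Delete examples from the second summand of the dataset until $2w+\mathbf 1_{\{z\}}$ remains of it. This request does not depend on $A$.

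The surviving loss of $h$ is $2(\lambda_h(A)+L_h(w))$, plus 1 if $z\in E_h$. An exact ERM therefore errs on $z$ if and only if every hypothesis attaining $V_A(w)$ does. So the probe that asks whether the answer errs on $z$ has value
$$V_A(w+\mathbf 1_{\{z\}})-V_A(w).$$

*Analysis.* For each $h$, let $w_h$ consist of $\rho+1$ copies of $W$ labeled by $h$. Every other hypothesis loses at least $\rho+1$ on $w_h$, while $\lambda_h(A)\le\rho$. Hence $V_A(w_h)=\lambda_h(A)$.

Fix a path of $(\rho+1)\mathfrak m$ unit steps from $0$ to $w_h$, and list the probes along it. Their values sum to $\lambda_h(A)-V_A(0)$. Over all $h$, there are at most $|\mathcal H|(\rho+1)\mathfrak m\le|\mathcal H|^3$ probes, and their values determine $A$. In Lemma B.1 all $2^\rho$ datasets therefore get different colors, so $\rho=O(s\log|\mathcal H|)$. ∎

## Appendix E. Missing Details from Section 5

*Proof of Theorem 5.2, part 1.* Write $v^+$ for the coordinatewise positive part of $v$. Call $a'\le a$ *sufficient* if, for every $b\le a$ with $|b|\le k$, the dataset $(a'-b)^+$ is realizable exactly when $a-b$ is. The dataset $a$ itself is sufficient. The learner stores a minimal sufficient $a'$, and the unlearner tests $(a'-b)^+$. It remains to show that $a'$ is a $k$-hollow star.

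Let $a'_z>0$. By minimality, $a'-\mathbf 1_{\{z\}}$ is not sufficient. Realizability is preserved by deletion, so there is a request $b$ with $|b|\le k$ for which $(a'-\mathbf 1_{\{z\}}-b)^+$ is realizable and $(a'-b)^+$ is not.

Put $b'=\min(a',b)$. Then $a'-b'$ is unrealizable, while $a'-b'-\mathbf 1_{\{z\}}$ is nonnegative and realizable. So $b'+\mathbf 1_{\{z\}}$ contains a critical set of $a'$, and that set is not contained in $b'$. It therefore contains $z$, and it has size at most $k+1$.

*A construction for parts 2 and 3.* Take a $k$-hollow star $S$ of size $\mathfrak s_k$, and regard repeated examples as distinct items. For each $u\in S$, choose a critical set $Q_u\ni u$ of size at most $k+1$.

By minimality of $Q_u$, the dataset $(S\setminus Q_u)\cup\{u\}$ is unrealizable. Choose a minimal unrealizable subset $C_u$ of it. Then $u\in C_u$ and $|C_u|\le\mathfrak s_0$.

Join each $u$ to the other items of $Q_u\cup C_u$. The resulting graph has average degree at most $2(k+\mathfrak s_0-1)$. By Turán's theorem it has an independent set $I$ with
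$$|I|\ge\frac{\mathfrak s_k}{2(k+\mathfrak s_0)}.\tag{2}$$

*Part 2.* We use the standard random-access bound. If each of $m$ independent uniform bits can be recovered from $\mathsf{aux}$ with probability at least $2/3$, then Fano's inequality and the chain rule give $s=\Omega(m)$.

For $y\in\{0,1\}^I$, remove from $S$ the items $u\in I$ with $y_u=0$. The request $Q_u\setminus\{u\}$ has size at most $k$ and avoids $I$, so it is legal for every $y$. If $y_u=1$, then $C_u$ survives and the answer is No. If $y_u=0$, the survivors lie in $S\setminus Q_u$ and the answer is Yes. So $s=\Omega(|I|)$.

Next take a minimal unrealizable set $C$ of size $\mathfrak s_0$. For $y\in\{0,1\}^C$, include $1+y_z$ copies of each $z\in C$. Deleting one copy of $z$ gives the answer Yes exactly when $y_z=0$. These datasets have size at most $2\mathfrak s_0$, and $2\mathfrak s_0\le\mathfrak s_k$ because $2\cdot\mathbf 1_C$ is a $1$-hollow star. So $s=\Omega(\mathfrak s_0)$. Together with (2), this proves part 2.

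*Part 3.* Bollobás (1965) proved the following. If sets $A_1,\dots,A_m$ of size at most $p$ and sets $B_1,\dots,B_m$ of size at most $q$ satisfy $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $m\le\binom{p+q}{q}$.

For $u\in I$, put $A_u=C_u\setminus\{u\}$ and $B_u=Q_u\setminus\{u\}$. These two sets are disjoint. For distinct $u,v\in I$, the set $C_u$ meets $Q_v$, because $S\setminus Q_v$ is realizable. Since $I$ is independent, a common item is neither $u$ nor $v$. So $A_u\cap B_v\neq\emptyset$.

Hence $|I|\le\binom{k+\mathfrak s_0-1}{k}$, and (2) completes the proof. ∎
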